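# A sharp bound on the shortfall risk of a DC pension plan under a weighted utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DC pension manager in a Black–Scholes market maximizes, subject to a minimum guarantee, a weighted sum of an S-shaped utility and a concave utility. We ask how much more risk he can take than the two managers who use one component each. Risk is measured by the price of insuring the fund against doing worse than the all-bond strategy. If the concave utility is prudent and the two pure managers have risks $D_0$ and $D_1$, then for every weight the risk is at most $D_0+D_1+\sqrt{D_0^2+D_1^2}$. When the utilities, the budget and the risk premium may vary, this is, up to closure, the only restriction on the three risks. In particular, the best constant relative to the riskier pure manager is $2+\sqrt2$. We also find the sharp bound when prudence fails by a given factor, and show that no universal bound holds under concavity alone.

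**Keywords:** DC pension plan, weighted utility, non-concave utility, prudence, shortfall insurance.

## 1. Introduction

The members of a defined contribution (DC) plan bear its investment risk, so it matters how the manager's objective translates into risk taking. A concave utility evaluates the level of wealth. An S-shaped utility evaluates gains and losses from a reference point, see Tversky and Kahneman (1992). Non-concave portfolio problems in complete markets are solved by concavification, see Carpenter (2000), Berkelaar et al. (2004) and Reichlin (2013).

Objectives are often combined by adding them. Kőszegi and Rabin (2006) add a gain-loss term to consumption utility, and He et al. (2020) and Liang and Liu (2024) combine the utilities of two parties to a contract. Dong et al. (2021) solve the DC problem under a portfolio insurance (PI) constraint for the weighted utility $aU_1+(1-a)U_2$, where $U_1$ is S-shaped and $U_2$ is concave with $U_2'''>0$. In their numerical example, the reported risk statistics move monotonically from their values at $a=0$ to their values at $a=1$. Is the weighted manager always a compromise between the two pure managers? If not, how much riskier than both can he be?

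Existing comparison theorems do not decide this. Xia (2011) compares the strategies, and Dybvig and Wang (2012) and Beiglböck et al. (2012) compare the payoffs, of concave investors whose Arrow–Pratt coefficients are ordered. The coefficients of $U_1$ and $U_2$ are never ordered, since that of $U_1$ is nonpositive below the reference point and unbounded just above it. Mazzocco (2004) and Aliyev (2026) find that a household can become less cautious when one member becomes more risk averse, which concerns a change in one component. We know of no earlier bound on the risk of a weighted optimum in terms of the risks of two unordered pure optima.

We obtain such a bound, and show that it is exact. We use the cost of shortfall insurance, the risk measure of Bodie (1995), and write $D_a$ for its value at weight $a$. If $U_2$ is prudent, that is, if $U_2'$ is convex, then

$$D_a\le D_0+D_1+\sqrt{D_0^2+D_1^2}\le(2+\sqrt2)\max(D_0,D_1).\tag{1.1}$$

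Every nonnegative triple satisfying the first inequality is a limit of examples in the model of Dong et al. (2021). The examples have a small risk premium, and we do not determine the best constant for a fixed market. The third-derivative condition on $U_2$, which Dong et al. use to identify the shape of the concave envelope, is essential here. Without it, both pure managers can have almost no shortfall risk while the weighted manager has almost the largest possible.

Section 2 sets out the model. Section 3 proves (1.1) and its extension to utilities that are prudent only up to a factor. Section 4 proves sharpness, and shows that the stock holding and the probability of ending at the guarantee obey no similar bound. It also shows that in every Black–Scholes market, $D_a>\max(D_0,D_1)$ occurs for suitable power utilities. Section 5 concludes, and the Appendix proves Lemmas 2.2 and 4.1.

## 2. The model

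The market consists of a bond with rate $r>0$ and a stock with drift $\mu>r$ and volatility $\sigma>0$, driven by a Brownian motion $W$ under $P$. Put $\vartheta=(\mu-r)/\sigma$. The fund starts from $x_0$, receives contributions at rate $c$ until retirement at time $T$, and holds the amount $\pi(t)$ in the stock:

$$dX^\pi(t)=(rX^\pi(t)+c)\,dt+\pi(t)\sigma\,(dW(t)+\vartheta\,dt).$$

The all-bond strategy delivers $w=x_0e^{rT}+\frac cr(e^{rT}-1)$. The PI constraint is $X^\pi(T)\ge L$, and we assume $w>L$.

Let $s=\vartheta\sqrt T$ and $Z=(W(T)+\vartheta T)/\sqrt T$. The risk-neutral measure $Q$ has density

$$\zeta=e^{s^2/2-sZ},$$

and $Z$ is standard normal under $Q$. By the martingale method of Cox and Huang (1989), a manager with utility $U$ chooses his terminal wealth by solving

$$\max_X E[U(X)]\quad\text{subject to}\quad E_Q[X]\le w,\quad X\ge L.\tag{2.1}$$

Let $\mathcal U$ be the class of nondecreasing, right-continuous functions on $[L,\infty)$ such that

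$$|U(x)|\le C(1+|x|^\gamma)\quad\text{for some }C>0\text{ and }\gamma\in(0,1).\tag{2.2}$$

Fix a reference point $\theta>L$. We assume that $U_1,U_2\in\mathcal U$ satisfy the following conditions.

**(A1)** $U_1$ is continuous, strictly increasing, convex on $[L,\theta]$, and strictly concave and differentiable on $(\theta,\infty)$, with $U_1'(\theta+)=\infty$.

**(A2)** $U_2\in C^1[L,\infty)\cap C^2(L,\infty)$, with $U_2'>0$ and $U_2''<0$.

**Definition 2.1.** *Let $K\ge1$. We call $U_2$ $K$-prudent if*

$$|U_2''(y)|\le K|U_2''(x)|\qquad\text{whenever }L<x\le y.$$

For $K=1$ this is prudence in the sense of Kimball (1990). The relaxation by a factor is the analogue, one derivative higher, of the condition of Müller et al. (2017). The utilities of Dong et al. (2021) satisfy all our assumptions with $K=1$, since their asymptotic elasticity conditions imply (2.2).

For $U\in\mathcal U$ and $y>0$, let $x_U(y)$ be the largest maximizer of $U(x)-yx$ over $x\ge L$. Part (i) of the next lemma is standard, see Reichlin (2013).

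**Lemma 2.2.** *(i) If $U\in\mathcal U$ is strictly increasing, there is $\beta>0$ with $E_Q[x_U(\beta\zeta)]=w$, and $x_U(\beta\zeta)$ is the a.s. unique solution of (2.1).*

*(ii) Let $U^n\in\mathcal U$ be strictly increasing and satisfy (2.2) with common constants. Suppose that $U^n\to u\in\mathcal U$ at every continuity point of $u$, and that $E_Q[x_u(\beta\zeta)]=w$ for some $\beta>0$. Then the solutions of (2.1) for $U^n$ converge to $x_u(\beta\zeta)$ in $L^1(Q)$.*

**Proof.** See Appendix. □

For $a\in[0,1]$, let $X_a$ and $\beta_a$ be the solution and the multiplier for the weighted utility $aU_1+(1-a)U_2$. Thus $X_0$ is chosen by the concave manager and $X_1$ by the S-shaped manager. Define the *shortfall risk*

$$D_a=E_Q[(w-X_a)^+]=E_Q[(X_a-w)^+].\tag{2.3}$$

The put that tops up the pension to the all-bond level costs $e^{-rT}D_a$. We have $0\le D_a\le w-L$, and $D_a$ is continuous in $a$ by Lemma 2.2.

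Translating wealth leaves $D_a$ unchanged, and rescaling wealth multiplies every $D_a$ by the same factor. We may therefore work with $L=0$, and translate any example back to a positive guarantee.

## 3. Shortfall risk under PI constraint

In this section $U_2$ is $K$-prudent and $0<a<1$. Put

$$\lambda=\frac{\sqrt K}{1+\sqrt K}\in\Big[\frac12,1\Big),\qquad F_K(d_0,d_1)=\frac{d_0+d_1+\sqrt{d_0^2+d_1^2+2(2\lambda-1)d_0d_1}}{2(1-\lambda)}.$$

For $d_0,d_1\ge0$, the number $F_K(d_0,d_1)$ is the larger root $d$ of

$$(d-d_0)(d-d_1)=\lambda d^2,\tag{3.1}$$

and $\max(d_0,d_1)$ lies between the two roots. The square root in $F_K$ is a norm, so $F_K$ is convex. This square root is at least $d_0+(2\lambda-1)d_1$, so by symmetry

$$F_K(d_0,d_1)\ge\max\Big\{\frac{d_0}{1-\lambda}+d_1,\ d_0+\frac{d_1}{1-\lambda}\Big\}.\tag{3.2}$$

By (A1) and (2.2), the slope $(U_1(x)-U_1(L))/(x-L)$ attains its maximum at a point $z>\theta$. The tangent to $U_1$ at $z$ passes through $(L,U_1(L))$ and lies above $U_1$. In the proofs of this section we normalize $L=0$ and $z=1$. Then

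$$X_1\ge1\ \text{ on }A=\{\beta_1\zeta\le U_1'(1)\},\qquad X_1=0\ \text{ outside }A.$$

Define

$$\psi(v)=\sqrt{\frac{(v-\lambda)^+}{1-\lambda}},\qquad 0\le v\le1.$$

Since $(v-\lambda)/(1-\lambda)\le2v-1\le v^2$, we have

$$\frac{v-\lambda}{1-\lambda}\le\psi(v)\le v.\tag{3.3}$$

We first compare the three payoffs state by state.

**Lemma 3.1.** *Let $\bar\beta=a\beta_1+(1-a)\beta_0$.*

*Case A. If $\beta_a\ge\bar\beta$, then $X_a\le\max(X_0,X_1,1)$.*

*Case B. If $\beta_a<\bar\beta$, then on $A$,*

$$X_a\ge\begin{cases}\min(X_0,X_1),&X_0\ge1,\\ \psi(X_0),&X_0<1.\end{cases}$$

**Proof.** Fix a state and define $y$ by $ay+(1-a)\beta_0\zeta=\beta_a\zeta$. Put

$$f(x)=U_2(x)-\beta_0\zeta x,\qquad g(x)=U_1(x)-yx.$$

Then $X_a$ maximizes $ag+(1-a)f$, and $f$ is strictly concave with maximizer $X_0$.

In Case A we have $y\ge\beta_1\zeta$, so $g$ is nonincreasing beyond $\max(X_1,1)$. Since $f$ is strictly decreasing beyond $X_0$, the claim follows.

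In Case B we have $y<\beta_1\zeta$. On $A$, the function $g$ is therefore increasing on $[\theta,X_1]$, and the tangent at $1$ shows that $g\le g(1)$ on $[0,1]$. If $X_0\ge1$, the point $\min(X_0,X_1)$ is thus strictly better than every smaller point.

Now let $v=X_0<1$ and $x=X_a$. By (3.3) we may assume that $v>\lambda$ and $x<v$. Then $f'(x)>0$, and optimality of $x$ gives

$$-ag'(x+)\ge(1-a)f'(x)>0.$$

As $g$ increases on $[\theta,1]$, this forces $x<\theta$. Convexity of $g$ on $[0,\theta]$ yields

$$g(1)\ge g(0)\ge g(x)-xg'(x+).$$

Hence $a(g(1)-g(x))\ge(1-a)xf'(x)$. Since $x$ is at least as good as $1$, we obtain

$$xf'(x)+f(1)-f(x)\le0.\tag{3.4}$$

This inequality involves neither the weight nor $g$.

Let $b=\inf_{(0,v]}|U_2''|$. By $K$-prudence, $b>0$ and $|U_2''|\le Kb$ on $[v,1]$. Since $f'(v)=0$,

$$f'(t)\ge b(v-t)\ \text{ on }[0,v],\qquad f'(t)\ge-Kb(t-v)\ \text{ on }[v,1].$$

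The left side of (3.4) is therefore at least $\frac b2\big(v^2-x^2-K(1-v)^2\big)$. It follows that

$$x^2\ge\big(v-\sqrt K(1-v)\big)\big(v+\sqrt K(1-v)\big).$$

The first factor equals $(v-\lambda)/(1-\lambda)$ and the second is at least $1$. □

**Theorem 3.2.** *Assume (A1) and (A2), and let $U_2$ be $K$-prudent. Then for every weight $a$,*

$$D_a\le F_K(D_0,D_1)\le\frac{\max(D_0,D_1)}{1-\sqrt\lambda}.\tag{3.5}$$

*In particular, (1.1) holds when $U_2$ is prudent.*

**Proof.** The second inequality holds because $F_K$ is increasing and homogeneous, with $F_K(1,1)=1/(1-\sqrt\lambda)$. We prove the first.

*Case A.* We show that $D_a\le D_0+D_1$, which suffices by (3.2). For every $k\ge1$, Lemma 3.1 gives

$$(X_a-k)^+\le(X_0-k)^++(X_1-k)^+.$$

If $w\ge1$, take $k=w$. If $w<1$, note that $(w-x)^+\le w(1-x)^+$ for $x\ge0$, with equality on $\{0\}\cup[1,\infty)$, where $X_1$ takes its values. Taking $k=1$,

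$$D_a\le w\big(1-w+E_Q[(X_a-1)^+]\big)\le D_1+wE_Q[(X_0-1)^+]\le D_1+D_0.$$

*Case B with $w\ge1$.* We claim that

$$(w-X_a)^+\le\frac{(w-X_0)^+}{1-\lambda}+(w-X_1)^+.$$

Outside $A$ this holds because $X_1=0$. On $A\cap\{X_0\ge1\}$ it follows from $X_a\ge\min(X_0,X_1)$. On $A\cap\{X_0<1\}$, Lemma 3.1 and (3.3) give

$$w-X_a\le w-1+\frac{1-X_0}{1-\lambda}\le\frac{w-X_0}{1-\lambda}.$$

Taking expectations and using (3.2) settles this case.

*Case B with $w<1$.* Put $q=Q(A)$. Then $q\le E_Q[X_1]=w$ and $D_1=w(1-q)$. If $w\le\lambda$, then $D_a\le w\le D_1/(1-\lambda)$, and (3.2) applies again.

It remains to treat $\lambda<w<1$. Put

$$\rho=\psi(w)\le w,\qquad\kappa=\Big(1-\frac{D_0}{w-\lambda}\Big)^+\in[0,1].$$

By Lemma 3.1 and the concavity of $\psi$ on $[\lambda,w]$, we have on $A$

$$\min(X_a,w)\ge\psi(\min(X_0,w))\ge\rho\Big(1-\frac{(w-X_0)^+}{w-\lambda}\Big).$$

The variable $(w-X_0)^+$ is nondecreasing in $\zeta$, while $1_A$ is nonincreasing in $\zeta$. Chebyshev's covariance inequality gives $E_Q[(w-X_0)^+1_A]\le qD_0$. Since also $X_a\ge0$,

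$$D_a=w-E_Q[\min(X_a,w)]\le w-q\rho\kappa.\tag{3.6}$$

We compare this with the tangent plane of $F_K$ at $(w-\lambda,\,w(1-w))$. By (3.1), the value of $F_K$ there is $w$. Implicit differentiation of (3.1) gives the gradient $(w^2/h,\ \lambda/h)$, where

$$h=w^2+\lambda-2\lambda w=w(w-\lambda)+\lambda(1-w).$$

Since $w\le2\lambda$, we have $h\le\lambda$. Using $w-\lambda=(1-\lambda)\rho^2$ and $1-w=(1-\lambda)(1-\rho^2)$, we also have

$$\frac{w(w-\lambda)}h=\frac{\rho^2}{\rho^2+(\lambda/w)(1-\rho^2)}\le\frac{2\rho^2}{1+\rho^2}\le\rho.$$

Finally, $D_0-(w-\lambda)\ge-(w-\lambda)\kappa$ and $D_1-w(1-w)=w(w-q)\ge0$. By convexity,

$$\begin{aligned}F_K(D_0,D_1)&\ge w-\frac{w^2(w-\lambda)}h\,\kappa+\frac\lambda h\,w(w-q)\\&\ge w-w\rho\kappa+w(w-q)\\&\ge w-q\rho\kappa,\end{aligned}$$

where the last step uses $\rho\kappa\le w$. Together with (3.6), this proves the theorem. □

**Remark 3.3.** The law of $\zeta$ enters only through Lemma 2.2(i). The theorem therefore holds for any pricing density for which the three optima have that form. Moreover, $K$-prudence is needed only on $(L,z]$.

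**Remark 3.4.** If both components are strictly concave, the argument of Lemma 3.1 gives $X_a\le\max(X_0,X_1)$ in Case A and $X_a\ge\min(X_0,X_1)$ in Case B. The two expressions in (2.3) then give $D_a\le D_0+D_1$. The square root in (1.1) is thus due to the convex part of $U_1$.

## 4. Sharpness analysis

Our examples rest on the following mechanism. The concave manager wants to secure a moderate level of wealth, which is of little value to the S-shaped manager. The S-shaped manager wants to reach the reference point, which the concave manager finds too costly. Each ranks a bet on a very good market second, and the weighted manager spends almost the whole surplus on that bet.

Take $L=0$, fix $r,\sigma,T$, and for $\varepsilon\in(0,1)$ choose $\mu$ so that

$$s^2=2\varepsilon\ln2.\tag{4.1}$$

We regard the optimal payoffs as nondecreasing functions of one standard normal variable $Z$. Then $\zeta\to1$ pointwise as $\varepsilon\to0$.

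**Lemma 4.1.** *Let $U^\varepsilon$ be continuous and strictly increasing, and converge pointwise to a right-continuous function $u$. Suppose that $x^\varepsilon(U^\varepsilon)'(x)\to1$ uniformly on some interval $[R,\infty)$. Let $X^\varepsilon$, $\beta^\varepsilon$ and $D^\varepsilon$ be the solution, multiplier and shortfall risk in the market (4.1), with $w>0$ fixed.*

*(i) If $u(x)-2x$ has a unique maximizer $m$, and $m\le w$, then $D^\varepsilon\to w-m$. If $m<w$, then also $\beta^\varepsilon\to2$ and $X^\varepsilon\to m$ pointwise.*

*(ii) If, for some $\beta>2$, the maximizers of $u(x)-\beta x$ are exactly $0$ and a point $z>w$, then $D^\varepsilon\to w(1-w/z)$.*

*(iii) If every maximizer of $u(x)-2x$ exceeds $w$, then $E_Q[X^\varepsilon|Z|]$ stays bounded as $\varepsilon\to0$.*

**Proof.** See Appendix. □

We use the Tversky–Kahneman utilities

$$S^\varepsilon_{\theta,B}(x)=\begin{cases}-B(\theta-x)^\varepsilon,&x<\theta,\\(x-\theta)^{1-\varepsilon},&x\ge\theta.\end{cases}$$

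They converge to $-B$ for $x<\theta$ and to $x-\theta$ for $x\ge\theta$. In the examples, $u_1$ and $u_2$ denote the limits of $U_1^\varepsilon$ and $U_2^\varepsilon$. Both components, and hence their average, satisfy the standing hypotheses of Lemma 4.1.

**Example 4.2 (riskier than both).** Let $0<m<\lambda$ and $0<w<1$. Choose a smooth, compactly supported $\phi\ge0$ on $[0,\infty)$ such that $\phi=1$ on $[0,m]$, $1\le\phi\le K$ on $[0,2]$, $\phi$ is nonincreasing on $[2,\infty)$, and

$$\int_m^1(1-x)\phi(x)\,dx>\frac{m^2}2.\tag{4.2}$$

This is possible because $m<\lambda$ means $K(1-m)^2>m^2$. Put

$$U_2^\varepsilon(x)=(1+x)^{1-\varepsilon}+G(x),\qquad G'(x)=b\int_x^\infty\phi,\qquad b=\Big(\int_m^\infty\phi\Big)^{-1}<1.\tag{4.3}$$

Since $\phi(y)\le K\phi(x)$ for $x\le y$, this utility is $K$-prudent. The concave function $f(x)=u_2(x)-2x$ has the unique maximizer $m$, and $f'(0)=bm<1$. By (4.2),

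$$f(1)-f(0)=b\Big(\frac{m^2}2-\int_m^1(1-x)\phi(x)\,dx\Big)<0.$$

Choose $B$ with $2<B<2+f(0)-f(1)$, and let $U_1^\varepsilon=S^\varepsilon_{1,B}$. The maximizers of $u_1(x)-Bx$ are $0$ and $1$. The function $u_1(x)-2x+f(x)$ is strictly decreasing on $[0,1)$ and on $[1,\infty)$, and is smaller at $1$ than at $0$. So $0$ is the unique maximizer of $\frac12(u_1+u_2)(x)-2x$. If $m<w$, Lemma 4.1 gives

$$(D_0,D_1,D_{1/2})\to(w-m,\ w(1-w),\ w).\tag{4.4}$$

**Example 4.3 (safer than both).** Let $0<w<1$ and $w/2<m<w$. Define $U_2^\varepsilon$ by (4.3), now with a smooth, compactly supported, nonincreasing $\phi$ equal to $1$ on $[0,2]$, and without requiring (4.2). Then $f(x)=f(m)-\frac b2(x-m)^2$ on $[0,2]$, so $f(w)>f(0)$ and $f'(w)<0$.

For small $\delta>0$, choose $G_1$ on $[w,\infty)$ with $G_1(w)=0$ whose derivative is smooth, convex, nonnegative, compactly supported, and equal to $1+\delta(2-x)$ on $[w,2]$. Set $G_1=0$ on $[0,w)$ and

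$$U_1^\varepsilon=S^\varepsilon_{w,B}+G_1,\qquad B=2+\delta-(1-w)-G_1(1)=2w+O(\delta).$$

The maximizers of $u_1(x)-(2+\delta)x$ are $0$ and $1$. For small $\delta$, the function $u_1(x)-2x+f(x)$ is strictly decreasing on $[0,w)$ and on $[w,\infty)$. Its value at $w$ exceeds its value at $0$ by $f(w)-f(0)+O(\delta)>0$, so its unique maximizer is $w$. Lemma 4.1 gives

$$(D_0,D_1,D_{1/2})\to(w-m,\ w(1-w),\ 0).\tag{4.5}$$

**Theorem 4.4.** *Fix $K\ge1$, $a\in(0,1)$ and $r,\sigma,T$. Let $\mu,L,\theta,w$ and the utilities vary subject to (A1), (A2) and $K$-prudence. Then the closure of the set of triples $(D_0,D_1,D_a)$ is*

$$\{(d_0,d_1,d)\in[0,\infty)^3:\ d\le F_K(d_0,d_1)\}.$$

*For $K=1$ the same holds within the class of utilities of Dong et al. (2021). In particular, the constant $2+\sqrt2$ in (1.1) is optimal in that class.*

**Proof.** One inclusion is Theorem 3.2. For the other, it suffices to approximate triples with $d_0,d_1>0$, $0<d<F_K(d_0,d_1)$ and $d\ne\max(d_0,d_1)$. By rescaling wealth, it suffices to approximate a positive multiple of the triple. We may also use any weight in $(0,1)$, because multiplying $U_2$ by a positive constant converts it into the prescribed weight without changing $X_0$ or $K$.

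If $d>\max(d_0,d_1)$, put $w=1-d_1/d$ and $m=w(1-d_0/d)$. Then $0<m<w<1$, and $m<\lambda$ by (3.1). The limit in (4.4) equals $\frac wd(d_0,d_1,d)$.

If $d<\max(d_0,d_1)$, put $m=w-w(1-w)d_0/d_1$, with $w<1$ so close to $1$ that $m>w/2$. The limit in (4.5) equals $k(d_0,d_1,0)$, where $k=w(1-w)/d_1$. For small $\varepsilon$ we have $D_{1/2}<kd<\max(D_0,D_1)$. By continuity, some weight in $(0,1)$ has shortfall risk exactly $kd$.

For $K=1$, all utilities in the two examples are smooth with positive third derivative away from the reference point. They are unbounded and have asymptotic elasticity $1-\varepsilon$. The S-shaped components are strictly convex below the reference point, and their first and second derivatives blow up on both sides of it. They therefore meet the assumptions of Dong et al. (2021). □

The next result shows why both the hypotheses and the choice of risk measure matter. Let $\pi_a(0)$ be the initial stock holding that replicates $X_a$.

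**Proposition 4.5.** *Let $\eta\in(0,1)$. Each of the following occurs for some market, budget and pair of utilities.*

*(i) (A1) and (A2) hold, $U_2$ is not prudent, and*

$$\max(D_0,D_1)<\eta(w-L),\qquad D_{1/2}>(1-\eta)(w-L).\tag{4.6}$$

*(ii) Both components are S-shaped, with different reference points, and (4.6) holds.*

*(iii) (A1) and (A2) hold, $U_2$ is prudent, $P(X_0=L)<\eta$ and $P(X_1=L)<\eta$, but $P(X_{1/2}=L)>1-\eta$.*

*(iv) (A1) and (A2) hold, $U_2$ is prudent, and $0<\max(\pi_0(0),\pi_1(0))<\eta\,\pi_{1/2}(0)$.*

**Proof.** (i) In Example 4.2 take $K$ large and $m<w$ both close to $1$.

(ii) Take the components $S^\varepsilon_{1,B}$ and $S^\varepsilon_{1+\delta,(1+\delta)B}$, with $B=2+\delta/4$, $w=1-\delta$ and $0<\delta<\eta/2$. By Lemma 4.1(ii), their shortfall risks tend to $w\delta$ and $2w\delta/(1+\delta)$. The sum of their limits minus $4x$ is strictly decreasing between its jumps. Relative to its value at $0$, it equals $B-4<0$ at $1$ and $\delta^2/4-\delta/2<0$ at $1+\delta$. So $D_{1/2}\to w$ by Lemma 4.1(i).

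(iii) In Example 4.2 take $K=1$, $m=1/4$ and $w>\max(m,1-\eta)$. Then $X_0\to m>0$ pointwise, and $Q(X_1=0)\le D_1/w\to1-w<\eta$. Also $X_{1/2}\to0$ and $\beta_{1/2}\zeta\to2$ pointwise.

On $[0,1/2]$, the derivative of the weighted utility converges uniformly to $\frac12(2+f')<\frac32$. The first-order condition at an interior maximizer thus eventually fails there, so for each value of $Z$ we eventually have $X_{1/2}=0$. Hence $Q(X_{1/2}=0)\to1$. Finally, the total variation distance between $P$ and $Q$ tends to $0$.

(iv) Differentiating the price of $X_a$ with respect to the Brownian state gives

$$\pi_a(0)=\frac{e^{-rT}}{\sigma\sqrt T}\,E_Q[X_aZ].$$

This is positive, as $X_a$ is nondecreasing in $Z$ and not constant. In Example 4.2 take $K=1$ and $w<m<1/2$. By Lemma 4.1(iii), $E_Q[X_0Z]$ and $E_Q[X_1Z]$ stay bounded.

By Lemma 4.1(i) and monotonicity, $X_{1/2}\to0$ uniformly on $\{Z\le M\}$ for each $M>0$. Since $E_Q[X_{1/2}]=w$, we get $\liminf E_Q[X_{1/2}Z]\ge Mw$. As $M$ is arbitrary, $\pi_{1/2}(0)\to\infty$. □

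A small risk premium is not needed for the weighted manager to be riskier than both pure managers. Consider the power family used in the numerical study of Dong et al. (2021):

$$U_1(x)=\begin{cases}-B(\theta-x)^{\gamma_1},&x<\theta,\\(x-\theta)^{\gamma_2},&x\ge\theta,\end{cases}\qquad U_2(x)=x^p.$$

**Proposition 4.6.** *Fix any market of Section 2, and any $0<L<\theta$, $B>1$ and $p\in(0,1)$. There are $w\in(L,\theta)$ and $a\in(0,1)$ such that $D_a>\max(D_0,D_1)$ for all sufficiently small $\gamma_1,\gamma_2>0$.*

**Proof.** As $\gamma_1,\gamma_2\to0$, the utility $U_1$ converges away from $\theta$ to $u_1=-B+(1+B)1_{[\theta,\infty)}$. By Lemma 2.2(ii), it suffices to prove the strict inequality with $u_1$ in place of $U_1$.

For $w\in(L,\theta)$, a suitable multiplier gives a payoff $x_{u_1}(\beta\zeta)$ with values in $\{L,\theta\}$ and $Q$-mean $w$. Thus

$$D_1=\frac{(w-L)(\theta-w)}{\theta-L}\to0\quad\text{as }w\uparrow\theta,$$

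whereas $D_0$ tends to a positive limit. Fix $w<\theta$ with $D_1<D_0$.

Up to a positive affine transformation, the weighted utility is $\tilde U=U_2+\delta1_{[\theta,\infty)}$, where $\delta=a(1+B)/(1-a)$. Choose $a$ so that

$$0<\delta<U_2(w)+U_2'(w)(\theta-w)-U_2(\theta).$$

Write $J=x_{U_2}$ and $\tilde J=x_{\tilde U}$. For each $y$, either $\tilde J(y)=J(y)$ or $J(y)<\tilde J(y)=\theta$. The second case occurs whenever $J(y)$ is slightly below $\theta$. Hence $E_Q[\tilde J(\beta_0\zeta)]>w$, and the multiplier $\tilde\beta$ of $\tilde U$ exceeds $\beta_0$.

The second case cannot occur when $J(y)\le w$. Indeed, then $y\ge U_2'(w)$, and the choice of $\delta$ makes $w$ strictly better than $\theta$. Therefore $(w-\tilde J)^+=(w-J)^+$. Since $J$ is strictly decreasing where it exceeds $L$,

$$D_a=E_Q[(w-J(\tilde\beta\zeta))^+]>E_Q[(w-J(\beta_0\zeta))^+]=D_0>D_1.\qquad\square$$

## 5. Conclusions

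Weighting an S-shaped utility and a concave utility need not produce an intermediate level of risk. When the concave utility is prudent, the shortfall risk of the weighted manager is at most the perimeter of the right triangle whose legs are the two pure shortfall risks. Over all markets and utilities, nothing more can be said about these three numbers, up to closure. No universal bound of this kind holds without a restriction such as prudence, or when both components are S-shaped. Even under prudence, none holds for the stock holding or for the probability of ending at the guarantee.

Two questions remain open. One is the best constant for a fixed value of $\vartheta^2T$, and the other is the best constant within the power family. For prudent $U_2$, Theorem 3.2 and Proposition 4.6 place both constants in $(1,2+\sqrt2\,]$.

## 6. Appendix

We use two facts about maximizers of $U(x)-yx$ on $[L,\infty)$, where $U$ is nondecreasing and right-continuous.

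**(M)** If $y<y'$, every maximizer at $y$ is at least as large as every maximizer at $y'$. This follows by adding the two optimality inequalities. In particular, only countably many $y$ have more than one maximizer.

**(C)** Let $U^n$ and $u$ be such functions, with $U^n\to u$ at the continuity points of $u$. If $y_n\to y$, $x_n$ maximizes $U^n(x)-y_nx$, and $x_n\to\bar x<\infty$, then $\bar x$ maximizes $u(x)-yx$.

To prove (C), compare with continuity points just to the right of $\bar x$ to get $\limsup U^n(x_n)\le u(\bar x)$. Hence $u(\bar x)-y\bar x\ge u(x)-yx$ at every continuity point $x$, and then at every $x$ by right-continuity.

**The proof of Lemma 2.2**

(i) A function $U\in\mathcal U$ is upper semicontinuous and grows sublinearly, so $x_U(y)$ exists. The inequality $y(x_U(y)-L)\le U(x_U(y))-U(L)$ gives

$$L\le x_U(y)\le C'\big(1+y^{-1/(1-\gamma)}\big),\tag{6.1}$$

where $C'$ depends only on $C,\gamma,L$. It also gives $x_U(y)\to L$ as $y\to\infty$. Since $U$ is strictly increasing, (C) shows that $x_U(y)\to\infty$ as $y\to0$.

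The function $x_U$ is monotone and $\zeta$ is lognormal. By (6.1) and dominated convergence, $E_Q[x_U(\beta\zeta)]$ is continuous in $\beta$, so it takes the value $w$. For this $\beta$ put $X^*=x_U(\beta\zeta)$. Every feasible $X$ satisfies

$$U(X)-\beta\zeta X\le U(X^*)-\beta\zeta X^*,$$

and by (M) the inequality is a.s. strict where $X\ne X^*$. Taking $P$-expectations proves optimality and uniqueness.

(ii) Put $Y^n=x_{U^n}(\beta\zeta)$. By (M), (C) and (6.1), $Y^n\to x_u(\beta\zeta)$ a.s. and in $L^1(Q)$. The solution $X^n$ differs from $Y^n$ only in its multiplier, so $X^n-Y^n$ has constant sign. Hence $E_Q|X^n-Y^n|=|w-E_Q[Y^n]|\to0$. □

**The proof of Lemma 4.1**

Write $x_\varepsilon=x_{U^\varepsilon}$. Choose $k_\varepsilon\to1$ such that

$$k_\varepsilon^{-1}x^{-\varepsilon}\le(U^\varepsilon)'(x)\le k_\varepsilon x^{-\varepsilon}\qquad(x\ge R).$$

The first-order condition gives

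$$x_\varepsilon(y)\le R+(k_\varepsilon/y)^{1/\varepsilon}.\tag{6.2}$$

The limit $u$ has slope $1$ on $[R,\infty)$, so $u(x)-x/2$ has no maximizer. By (C), $x_\varepsilon(1/2)\to\infty$. For small $\varepsilon$, (M) and the first-order condition then give

$$x_\varepsilon(y)\ge(k_\varepsilon y)^{-1/\varepsilon}\qquad(0<y\le1/2).\tag{6.3}$$

By (4.1), $E_Q[\zeta^{-1/\varepsilon}]=2^{1/\varepsilon-1}$. Let $\tilde Q$ be the probability whose density with respect to $Q$ is proportional to $\zeta^{-1/\varepsilon}$. Under $\tilde Q$, the variable $Z$ is normal with mean $s/\varepsilon$ and variance $1$, so $\zeta\to1/4$ in probability. For fixed $\beta'\in(0,2)$, (6.3) gives

$$E_Q[x_\varepsilon(\beta'\zeta)]\ge\frac12\Big(\frac2{k_\varepsilon\beta'}\Big)^{1/\varepsilon}\tilde Q(\beta'\zeta\le1/2)\to\infty.$$

Hence $\liminf\beta^\varepsilon\ge2$.

It suffices to argue along an arbitrary sequence $\varepsilon\to0$ on which $\beta^\varepsilon\to\beta^*\in[2,\infty]$. If $\beta^*<\infty$, then by (6.2) and (C), $X^\varepsilon$ is pointwise bounded and its limit points maximize $u(x)-\beta^*x$. If $\beta^*>2$, then (6.2) gives

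$$E_Q\big[(X^\varepsilon-R)^+(1+|Z|)\big]\le\frac12\Big(\frac{2k_\varepsilon}{\beta^\varepsilon}\Big)^{1/\varepsilon}\Big(2+\frac s\varepsilon\Big)\to0.\tag{6.4}$$

In that case $X^\varepsilon$ is uniformly integrable.

(i) If $\beta^*=2$, then $X^\varepsilon\to m$ pointwise, and $D^\varepsilon\to w-m$ by bounded convergence. If $\beta^*>2$, then for each value of $Z$ we eventually have $X^\varepsilon\le x_\varepsilon(2)$, and $x_\varepsilon(2)\to m$. Uniform integrability gives $E_Q[(X^\varepsilon-m)^+]\to0$. Since $E_Q[X^\varepsilon]=w$, this is possible only if $m=w$, and then $D^\varepsilon\to0=w-m$.

(ii) If $\beta^*<\beta$, then (M) gives $\liminf X^\varepsilon\ge z>w$, which contradicts Fatou's lemma. If $\beta^*>\beta$, take $\beta'\in(\beta,\beta^*)$. For each value of $Z$ we eventually have $X^\varepsilon\le x_\varepsilon(\beta')$, and $x_\varepsilon(\beta')\to0$. By uniform integrability, this contradicts $E_Q[X^\varepsilon]=w$.

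Thus $\beta^*=\beta$, and the pointwise limit points of $X^\varepsilon$ lie in $\{0,z\}$. At both points, $(w-x)^+=w(1-x/z)$. Uniform integrability now yields $D^\varepsilon\to w(1-w/z)$.

(iii) If $\beta^*=2$, then $\liminf X^\varepsilon>w$ pointwise, which contradicts Fatou's lemma. So $\beta^*>2$, and the claim follows from (6.4). □
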